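# A short proof of the Curtis–Powell conditions for a minimax approximation

Claude

*Autonomous unpublished manuscript*

Curtis and Powell (1966) showed that the derivatives of a minimax approximation with respect to its parameters satisfy a rank condition and a sign condition at the extrema of the error. Both are obtained here from one inequality and one determinant. The optimal parameters are assumed to be interior, the derivatives bounded and uniformly continuous, and the points of nearly maximal error confined to a bounded set. On a bounded range the two boundedness requirements are automatic. The function approximated may be discontinuous and may have several variables.

## 1. Introduction

The error of a best uniform approximation $\phi(x,\lambda_1,\ldots,\lambda_n)$ to $f(x)$ need not alternate at $n+1$ points, and an approximation whose error does so need not be best. Curtis and Powell (1966) exhibited both phenomena in the problem

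$$x^2\approx\lambda_1x+\lambda_2e^x,\qquad 0\leqslant x\leqslant2,$$

and gave two necessary conditions that remain valid in such cases. Forerunners are found in Chebyshev (1859) and Kirchberger (1903).

Their proof constructs a better approximation whenever a condition fails. The range is divided in two by three tests, and the change in the parameters is restricted separately for each part. The sign condition needs a second construction, and discontinuous functions need a further discussion.

The usual route today starts from the criterion of Kolmogorov (1948), extended to non-linear families by Meinardus and Schwedt (1964). A separation theorem turns this into the existence of non-negative multipliers, from which the two conditions can be read off. The multipliers can also be obtained from the formula for the subdifferential of a supremum. Goldsztejn (2023) surveys the linear theory and Zhang (2026) the rational theory. For linear families, Goldsztejn (2026) accommodates discontinuities by passing to semicontinuous envelopes.

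The proof in Sections 5 and 6 needs no division of the range, no separation theorem and no envelopes. Its analytic step uses an idea of Danskin (1966), which is to follow a worst point of the perturbed problem as the perturbation vanishes. Bernhard and Rapaport (1995) use nearly worst points in the same way, and theirs is the closest argument known to me. The algebraic step amounts to the hyperplane case of the theorem of Gordan (1873). These ideas are not new. The contribution is to reduce the whole proof, including the discontinuous case, to inequality (5) and identity (6) below.

## 2. Notation

The functions $f(x)$ and $\phi(x,\lambda)$ are real, $x$ ranges over a non-empty set $S\subseteq\mathbb R^m$, and $\lambda$ ranges over $L\subseteq\mathbb R^n$. Write

$$e(x,\lambda)=f(x)-\phi(x,\lambda),\qquad h(\lambda)=\sup_{x\in S}|e(x,\lambda)|,\qquad g(x,\lambda)=\nabla_\lambda\phi(x,\lambda). \tag{1}$$

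Let $\lambda^*$ be the optimal parameters, and put $h^*=h(\lambda^*)$.

A pair $(\xi,s)$, with $\xi\in\mathbb R^m$ and $s=\pm1$, is called *extremal* if some sequence $x_1,x_2,\ldots$ in $S$ satisfies

$$x_t\to\xi,\qquad s\,e(x_t,\lambda^*)\to h^*. \tag{2}$$

This is the extended definition in Section 8 of Curtis and Powell, under which a point may occur with both signs. If $S$ is compact, the error is continuous and $h^*>0$, the extremal pairs are just the points of maximum error with their signs.

List the extremal pairs as $(\xi_1,s_1),\ldots,(\xi_r,s_r)$, and let $D$ be the $r\times n$ matrix whose $i$th row is $g(\xi_i,\lambda^*)$. When $r=n+1$, let $\rho_k$ be $(-1)^k$ times the determinant of $D$ with row $k$ removed.

## 3. The theorems

Both statements are made under assumptions (a), (b) and (c) of Section 4.

**Theorem 1.** $\operatorname{rank}D<r$.

**Theorem 2.** When $r=n+1$, either $\rho_ks_k\geqslant0$ for every $k$, or $\rho_ks_k\leqslant0$ for every $k$.

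If there are infinitely many extremal pairs, the first is trivial and the second is vacuous. Hence $r$ is taken to be finite.

## 4. Assumptions

(a) $\lambda^*$ minimizes $h$ over some open ball $U\subseteq L$ centred at $\lambda^*$, and $h^*$ is finite.

(b) $g$ exists, and is bounded and uniformly continuous, on $S\times U$.

(c) For some $\eta<h^*$, the set $\{x\in S:|e(x,\lambda^*)|>\eta\}$ is bounded.

By uniform continuity, $g$ has a unique continuous extension to the closure of $S\times U$. This defines the rows of $D$ for which $\xi_i\notin S$. If $S$ is bounded, the closure is compact, so the bound in (b) is automatic, as is (c).

## 5. Proof of Theorem 1

Consider the open orthant

$$Q=\{b\in\mathbb R^r:\ s_ib_i>0,\ \ i=1,\ldots,r\}. \tag{3}$$

We prove Kolmogorov's condition in the form

$$Dv\notin Q\quad\text{for every }v\in\mathbb R^n. \tag{4}$$

Theorem 1 follows, because $D$ then does not map onto $\mathbb R^r$.

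Fix $v$. For each small $\mu>0$ we have $h(\lambda^*+\mu v)\geqslant h^*$, so there are $x\in S$ and $s=\pm1$, depending on $\mu$, with $s\,e(x,\lambda^*+\mu v)\geqslant h^*-\mu^2$. By the mean value theorem, $e(x,\lambda^*+\mu v)=e(x,\lambda^*)-\mu\,g(x,\lambda')\cdot v$ for some $\lambda'$ between $\lambda^*$ and $\lambda^*+\mu v$. Therefore

$$0\;\leqslant\;h^*-s\,e(x,\lambda^*)\;\leqslant\;\mu\,\{\mu-s\,g(x,\lambda')\cdot v\}. \tag{5}$$

Let $\mu\to0$. Since $g$ is bounded, (5) gives $s\,e(x,\lambda^*)\to h^*$. By (c), $(x,s)$ converges along some sequence of values of $\mu$ tending to zero, and by (2) its limit is an extremal pair $(\xi_i,s_i)$. The factor in braces in (5) is non-negative, and along this sequence it tends to $-s_i(Dv)_i$. Thus $s_i(Dv)_i\leqslant0$, which proves (4). ∎

## 6. Proof of Theorem 2

We may suppose that some $\rho_k$ is non-zero, so that the $n$ columns of $D$ are independent. By (4), no $b\in Q$ lies in their span. Expansion along the first column therefore gives

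$$\sum_{k=1}^{n+1}\rho_kb_k=-\det[\,b\mid D\,]\neq0,\qquad b\in Q. \tag{6}$$

As $Q$ is connected, this sum has one sign throughout $Q$. Each $\rho_ks_k$ is a limit of its values: take $b_k=s_k$ and let the other components tend to zero. Hence each $\rho_ks_k$ has that sign or vanishes. ∎

## 7. An application

The orthant can be seen directly in the example of Section 1, where the rows of $D$ are $(\xi_i,e^{\xi_i})$. Curtis and Powell give an approximation whose error has extrema at $0$, $1.1227$ and $2$, with signs $+,-,+$. They observe that it can be improved by using the function $e^x-3.5x$. In the present terms, $v=(-3.5,\,1)$ gives

$$Dv\approx(1,\ -0.856,\ 0.389)\in Q,$$

so (4) fails although the error alternates.

Their best approximation has only two extrema, near $0.4064$ and at $2$. Theorem 1 requires the two rows of $D$ to be proportional. Since all their entries are positive, (4) also requires the two errors to have opposite signs. The errors are in fact about $-0.538$ and $+0.538$.

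## 8. Extensions

It remains to check that the assumptions cover the cases treated by Curtis and Powell.

*Bounded ranges.* They assume an interior best approximation and uniformly continuous derivatives. By Section 4, these imply (a), (b) and (c) on any bounded $S$. This includes their basic theorems, together with the extensions to discontinuous functions, ranges that are not closed, and several variables.

*Transformed ranges.* Suppose that a change of variable makes the range bounded and the derivatives uniformly continuous. It leaves $h$ unchanged, so the theorems apply in the new variable.

*Other unbounded ranges.* Their condition (24), that the error is at most some $\eta<h^*$ outside a bounded set, is assumption (c). Their proof also uses a bound on the derivatives, their inequality (5), which is the bound in (b). On an unbounded range this does not follow from uniform continuity, and it cannot simply be omitted. For example, take

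$$S=[1,\infty),\qquad f(x)=1/x,\qquad\phi(x,\lambda)=\lambda x.$$

Then $h(0)=1$, and $h(\lambda)=\infty$ for $\lambda\neq0$. The derivative $g=x$ is uniformly continuous, and (a) and (c) hold at $\lambda^*=0$. Yet the only extremal pair is $(1,+1)$, and $D=(1)$ has rank $r$. Thus this extension of theirs must be read as retaining the bound.

## 9. Conclusion

Both theorems follow from the fact that the column space of $D$ misses an orthant. The analysis consists of one use of the mean value theorem and one convergent subsequence. Inequality (5) both identifies the limit as extremal and gives the sign of the derivative there. Hence no supremum has to be attained, no continuity or differentiability of $h$ has to be established, and discontinuous functions cost nothing extra. Identity (6) then replaces the second construction in the original proof, and the appeal to convex duality in the modern one.
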